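# The cost of estimating first-order queries on structures of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lynch showed that adaptive sampling estimates the size of an $r$-ary local first-order query $R$, on an $n$-element structure of bounded degree, in average time $O(n^r/|R|)$. We determine how far this bound can be improved when the query, the relative error and the confidence are fixed. A new stopping rule is shown to be optimal for local queries on every individual structure, up to a constant factor. We then ask which worst-case costs are possible. On graphs of bounded degree and bounded tree-width, every local query costs $\Theta(n^\alpha)$ with $\alpha$ rational. On arbitrary graphs of degree at most three, some first-order query costs $n^{\alpha+o(1)}$ if and only if $\alpha\in[0,1]$ is the limit of a computable sequence of rationals. Moreover, let $f$ be nondecreasing with $f(2n)\le 2f(n)$, computable in time polynomial in $\log n$, and eventually larger than every power of $\log n$. Then some local query with one free variable costs $\Theta(f(n))$ on these graphs. The lower bounds are unconditional.

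*Keywords:* Query size estimation; Adaptive sampling; First-order logic; Lower bounds

## 1. Introduction

An estimator for a query is given a database $\mathfrak A$ with universe $\{1,\dots,n\}$. If $R$ is the set of answers to the query in $\mathfrak A$, the estimator must return a number $\mathbf X$ such that

$$\mathrm{pr}\big(|\mathbf X-|R||\le \varepsilon |R|\big)\ge p .$$

We fix rationals $\varepsilon\in(0,1)$ and $p\in(1/2,1)$, and require this guarantee on every structure in a given class of bounded degree. Implied constants may depend on $\varepsilon$, $p$, the query and the class. Logarithms have base 2.

As in property testing [2,10], the estimator knows $n$ and reads the database by *probes*. A probe names an element and returns the tuples containing it. The *cost* of an estimator on $\mathfrak A$ is one plus its expected number of probes. The cost $C(n)$ of the query is the least worst-case cost of an estimator on structures with $n$ elements. If $C(n)=n^{\alpha+o(1)}$, we call $\alpha$ the *exponent* of the query.

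Lynch [14] analyzed the adaptive sampling algorithm of Lipton and Naughton [13] and applied it to local first-order formulas. For $r$ free variables he obtained average time $O(n^r/|R|)$ [14, Theorem 4.4]. Two questions follow. Can another algorithm do better on a given database? And what can the best worst-case cost of a fixed query be?

We answer the first question in Section 2. Let $\tau(\mathfrak A)$ be the least number of elements that must be added to $\mathfrak A$, in new components, to more than double $|R|$. For a satisfiable local query, a modified stopping rule takes average time $O(n/\tau(\mathfrak A))$. Every estimator has cost $\Omega(n/\tau(\mathfrak A))$ on every $\mathfrak A$.

The second question is our main subject. Simple queries have rational exponents, and in Section 3 we show that local queries have no other exponents on graphs of bounded degree and tree-width. This includes all graphs of degree at most two. In Section 4 we show that at degree three the exponents of first-order queries are exactly the limits in $[0,1]$ of computable sequences of rationals. In particular, an exponent need not be a computable number. The construction controls the cost up to a constant factor. For example, there are local queries with one free variable whose costs have order

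$$(\log n)^3,\qquad 2^{\sqrt{\log n}},\qquad n^{1/\sqrt2},\qquad n/\log n,\qquad n/\log^* n .$$

Each of these queries lists the violations of a local constraint. The difficulty is to force a prescribed number of violations in *every* $n$-vertex graph. Encoding a computation in the usual way does not suffice, since a single violation can end it. We force many copies of the computation to exist, and allow two copies to merge only when their histories agree.

Several earlier results are close to ours. On structures of bounded degree, the answers to a first-order query can be counted exactly in linear time (see Berkholz, Keppeler and Schweikardt [4]). Adler and Fahey [1] approximate such counts by sampling neighborhood types. The decomposition into connected tuples in Section 2 is standard in this work. Dagum et al. [8] and Narayanan et al. [15] give algorithms for estimating a mean that are optimal on each input, and Klusowski and Wu [12] give minimax bounds for counting connected subgraphs under specified sampling schemes. Our lower bound allows arbitrary exploration of the database.

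The nearest analogue we know of the problem in Section 4 is Cornulier's sofic profile [6]. It measures how many points are needed to model a group by permutations with a given fraction of errors. Slofstra [16] proved a superpolynomial lower bound for one finitely presented group, without a matching upper bound. Our constraints are not group presentations, but we obtain matching bounds at prescribed rates. Adler, Köhler and Peng [3] earlier used copying between levels to force global structure by a first-order sentence. Describing the possible values of an invariant by a computability condition follows the example of Hochman and Meyerovitch [11] for tilings.

## 2. Optimal adaptive sampling

Let $\mathcal C$ be a class of finite structures, over a finite relational signature, whose Gaifman graphs have degree at most $d$. Assume that $\mathcal C$ is closed under isomorphism, disjoint union and induced substructures.

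The *neighborhood* of a tuple is the substructure induced by the elements within distance $\rho$ of it, with the tuple distinguished. Its isomorphism class is the *type* of the tuple. A formula $\psi(x_1,\dots,x_r)$, $r\ge1$, is *local* if, for some $\rho$, its truth depends only on the type. The local formulas of [14] have this property. Conversely, there are finitely many types, so every property of the type is expressed by such a formula.

Fix a local $\psi$ that is satisfiable in $\mathcal C$, and write $R(\mathfrak A)$ for its set of answers. The *margin* of $\mathfrak A$ is

$$\tau(\mathfrak A)=\min\{\,|\mathfrak B| : \mathfrak B\in\mathcal C,\ |R(\mathfrak A\sqcup\mathfrak B)|>2|R(\mathfrak A)|\,\}.$$

Call a tuple of length at most $r$ *connected* if its neighborhood is connected. Number the types of connected tuples occurring in $\mathcal C$ as $1,\dots,k$. The *count vector* of $\mathfrak A$ is $N=(N_1,\dots,N_k)$, where $N_i$ is the number of tuples of type $i$. Count vectors add under disjoint union. Let $\mathfrak U\in\mathcal C$ be the disjoint union of one neighborhood of each of these types, and let $u=|\mathfrak U|$. Every coordinate of its count vector is at least 1.

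Choose an integer $K\ge1$ that bounds the size of a neighborhood. Let it also bound the number of connected tuples having an entry within distance $2\rho+1$ of any given set of at most $r$ elements. In particular, $N_i\le Kn$.

The components of the neighborhood of an $r$-tuple partition its positions into blocks, each of which is a connected tuple. Call this partition, together with the types of its blocks, the *pattern* of the tuple. The pattern determines whether $\psi$ holds. For every pattern for which it holds, form the monomial with one factor $y_i$ for each block of type $i$. Let $P(y_1,\dots,y_k)$ be the sum of these monomials. It is a nonzero polynomial with nonnegative coefficients, and its monomials have degrees between 1 and $r$.

We write $N+t$ for the result of adding $t$ to every coordinate, and put

$$g(t)=P(N+t).$$

This function is increasing and convex for $t\ge0$, and positive for $t>0$.

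**Lemma 2.1.** *With $(\cdot)_+$ denoting the coordinatewise positive part,*

$$2g(0)-g(K)\le P\big((N-K)_+\big)\le |R|\le g(0).$$

**Proof.** An answer is determined by its pattern and its blocks, which gives the last inequality. For the middle one, fix a pattern and choose its blocks one at a time, each at distance more than $2\rho+1$ from the earlier ones. A block of type $i$ has at least $(N_i-K)_+$ choices, and the resulting tuple has the chosen pattern. The first inequality follows by applying

$$\prod_j z_j-\prod_j(z_j-K)_+\le K\sum_j\prod_{l\ne j}z_l\le\prod_j(z_j+K)-\prod_j z_j$$

to each monomial. □

Let $s=s(N)$ be the least real $t\ge1$ with $g(t)\ge2g(0)$. Since $P(2N)\ge2P(N)$, we have $s\le Kn$. If $s>1$, then $g(s)=2g(0)$. By convexity,

$$g(t)\ge(1+t/s)\,g(0)\quad\text{if } t\ge s, \tag{1}$$

$$g(t)\le(1+t/s)\,g(0)\quad\text{if } s>1\text{ and }0\le t\le s. \tag{2}$$

**Lemma 2.2.** $\tau(\mathfrak A)=\Theta(s)$.

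**Proof.** Add $\lceil2s\rceil+K$ copies of $\mathfrak U$ to $\mathfrak A$. By Lemma 2.1 there are now at least $g(2s)$ answers. This number is positive, and is at least $3|R|$ by (1). Hence $\tau=O(s)$.

Adding $\tau$ elements increases each $N_i$ by at most $K\tau$. Thus Lemma 2.1 gives $g(K\tau)>2|R|\ge4g(0)-2g(K)$, and so $g(K\tau)>\frac43g(0)$. By (2), $s<3K\tau$. □

The algorithm below stops when adding imaginary tuples of every type would no longer change its estimate much. Put $\gamma=\varepsilon/10$. Choose $\eta>0$ such that $(1-\eta)^r\ge1-\gamma/4$ and $(1+\eta)^r\le1+\gamma/4$. Then choose an integer $c$ such that

$$\frac{4kK}{c\eta^2}\le\min(1-p,\,1/4).$$

**Algorithm 1.**

> **for** $m=1,2,4,\dots$ **do**
> &emsp; $t\leftarrow cn/m$
> &emsp; **if** $t<K$ **then** read all of $\mathfrak A$ and **return** $|R|$
> &emsp; draw $m$ new independent uniformly random elements
> &emsp; for each $i$, let $S_i$ be the sum, over the draws, of the number of tuples of type $i$ beginning with the element drawn
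> &emsp; $\hat N\leftarrow (n/m)(S_1,\dots,S_k)$
> &emsp; **if** $P(\hat N+2t)\le(1+\gamma)P(\hat N+t)$ **then return** $P(\hat N+t)$

With unit-cost arithmetic, a round takes time $O(m)$. This includes a round with $t<K$, because then $m=\Omega(n)$ and exact counting takes linear time [4].

**Theorem 2.1.** *Let $\mathcal C$ and $\psi$ be as above.*

(i) *Algorithm 1 is an estimator, and its average time on every $\mathfrak A\in\mathcal C$ is $O(n/\tau(\mathfrak A))$.*

(ii) *Every estimator for $\psi$ on $\mathcal C$ has cost $\Omega(n/\tau(\mathfrak A))$ on every $\mathfrak A\in\mathcal C$. The implied constant does not depend on the estimator.*

**Proof.** (i) Call a round *good* if $|\hat N_i-N_i|\le\eta(N_i+t)$ for all $i$. Each draw contributes at most $K$ to $S_i$, so $\hat N_i$ has mean $N_i$ and variance at most $KN_it/c$. If $N_i=0$, then $\hat N_i=0$. Otherwise Chebyshev's inequality bounds the probability of failure at $i$ by

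$$\frac{KN_it}{c\eta^2(N_i+t)^2}\le\frac{K}{c\eta^2}\min\left(\frac{N_i}t,\frac t{N_i}\right).$$

Since $t$ halves in each round, these minima sum to at most 4. Hence all rounds are good with probability at least $p$, and each single round is good with probability at least $3/4$.

In a good round, $P(\hat N+t)$ and $P(\hat N+2t)$ are within factors $1\pm\gamma/4$ of $g(t)$ and $g(2t)$. If the stopping test succeeds in such a round, then $g(2t)\le(1+2\gamma)g(t)$. Convexity gives

$$g(0)\ge2g(t)-g(2t)\ge(1-2\gamma)g(t).$$

As $t\ge K$, Lemma 2.1 yields $(1-4\gamma)g(t)\le|R|\le g(t)$. The ratio of the output to $|R|$ therefore lies between $1-\gamma/4$ and $(1+\gamma/4)/(1-4\gamma)$. Both are within $\varepsilon$ of 1.

Suppose next that $K\le t\le\gamma s/8$. By (2), $g(2t)\le(1+\gamma/4)g(t)$, so the test succeeds if the round is good. The first round with $t\le\gamma s/8$ has $m=O(n/s)$. From then on, each round doubles $m$ and is the last with probability at least $3/4$. The average time is $O(n/s)$, and Lemma 2.2 applies.

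(ii) Choose a constant $H\ge2K$ with $2^{-r}H>(1+\varepsilon)/(1-\varepsilon)$. Let $t=\lceil Hs\rceil$ and $\delta=ut/n$. If $\delta>1$, then $n/s=O(1)$ and there is nothing to prove. Otherwise choose a uniformly random set $Z$ of $ut$ elements. Form $\mathfrak A'\in\mathcal C$ by deleting every tuple of a relation that meets $Z$ and placing $t$ copies of $\mathfrak U$ on $Z$.

A connected tuple keeps its type unless its neighborhood meets $Z$, which has probability at most $K\delta$. By Markov's inequality, with probability at least $1-2kK\delta$, the new count vector satisfies $N_i'\ge N_i/2+t$ for all $i$. In that case $N'-K\ge(N+t)/2$, so Lemma 2.1 and (1) give

$$|R(\mathfrak A')|\ge2^{-r}g(t)\ge2^{-r}H\,|R(\mathfrak A)|,\qquad |R(\mathfrak A')|>0.$$

No output is then correct for both structures.

Run the estimator on $\mathfrak A$ and $\mathfrak A'$ with the same random choices. Let $q$ be its expected number of probes on $\mathfrak A$. A probe has the same reply in both structures unless the element is in $Z$ or adjacent to $Z$ in $\mathfrak A$. The run on $\mathfrak A$ is independent of $Z$, so the runs differ with probability at most $(d+1)\delta q$. Both runs are correct with probability at least $2p-1$. Therefore

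$$2p-1\le2kK\delta+(d+1)\delta q,$$

and $1+q=\Omega(1/\delta)=\Omega(n/s)$. □

When $r=1$, adding $t$ elements creates at most $t$ answers, while adding $|R|+1$ copies of $\mathfrak U$ creates at least $|R|+1$. Thus $\tau=\Theta(1+|R|)$. Let $\mu(n)$ be the minimum of $|R|$ over the $n$-element structures in $\mathcal C$.

**Corollary 2.1.** *Under the same assumptions, $C(n)=\Theta\big(n/\min_{|\mathfrak A|=n}\tau(\mathfrak A)\big)$. If $r=1$, then $C(n)=\Theta\big(n/(1+\mu(n))\big)$.*

## 3. Comparisons and rational exponents

Adding $\tau=O(n)$ elements creates $O(\tau n^{r-1})$ new tuples. Hence $n/\tau=O(n^r/|R|)$, and Theorem 2.1 implies Lynch's bound. For $r=1$ and $R\neq\emptyset$, it shows that his bound is optimal on every structure. For larger $r$ the bounds can be far apart. Let $\psi$ say that $x_1,\dots,x_r$ are all isolated, in a graph with about $n^{1-1/r}$ isolated vertices. The earlier bound is $O(n)$, whereas the optimal cost is $\Theta(n^{1/r})$.

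A variation gives nontrivial worst-case costs. For $1\le j\le r$, consider

$$(x_1,\dots,x_r\text{ are all isolated})\ \vee\ (x_j=x_{j+1}=\dots=x_r). \tag{3}$$

With $z$ isolated vertices, $\max(z^r,n^j)\le|R|\le z^r+n^j$. Adding $t$ vertices creates at most

$$(z+t)^r-z^r+(n+t)^j-n^j$$

answers. This is at most $|R|$ when $t$ is a sufficiently small multiple of $n^{j/r}$. On the other hand, if $z\le1$, a sufficiently large multiple of $n^{j/r}$ new isolated vertices more than doubles $|R|$. So (3) has cost $\Theta(n^{1-j/r})$. The query "$x$ is isolated" has cost $\Theta(n)$.

To show that bounded tree-width allows no other costs, we use two known results. A set of vectors is *semilinear* if it is a finite union of sets $v+\mathbb Nv_1+\dots+\mathbb Nv_j$, where the base $v$ and the periods $v_i$ are nonnegative integer vectors.

1. For a fixed $w$ and a monadic second-order formula $\chi(X_1,\dots,X_l)$, the vectors $(|X_1|,\dots,|X_l|)$ arising from solutions of $\chi$ in graphs of tree-width at most $w$ form a semilinear set. This is Courcelle's extension of Parikh's theorem; see [7].
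2. A positive function on $[1,\infty)$ that is first-order definable in the ordered field of reals is asymptotic to $cy^\beta$ for some $c>0$ and rational $\beta$. This follows from the Tarski–Seidenberg theorem and Puiseux expansion; see [5].

**Theorem 3.1.** *Let $d,w\ge1$. On graphs of degree at most $d$ and tree-width at most $w$, every local query has cost $\Theta(n^\alpha)$ for a rational $\alpha\in[0,1]$. Every such rational occurs.*

**Proof.** The examples above prove the last statement, and an unsatisfiable query has cost 1. So let $\psi$ be satisfiable.

The definition of $s(x)$ makes sense for every nonnegative real vector $x$. We first show that a bounded change in $x$ changes $s(x)$ by a bounded factor. Suppose $\|x-x'\|_\infty\le H$, where $H\ge1$. Put $g(t)=P(x+t)$ and $e=\max(s(x),H)$. Then

$$P(x'+4e)\ge g(3e)\ge3g(e)-2g(0)\ge2g(e)\ge2P(x').$$

Hence $s(x')\le4Hs(x)$.

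Classify vertices by the isomorphism types of their balls of radius $(2\rho+1)r$. The count vector is a fixed linear function, with nonnegative integer coefficients, of the sizes of these classes. By the first result above, the set $V$ of count vectors is semilinear. Let $Q$ be the union of the real cones spanned by the periods of its constituent sets.

Define the *size* of a vector as the sum of its coordinates belonging to types of single elements. On $V$ this is the number of vertices. Every coordinate is at most $K$ times the size. This holds on $V$, hence for the periods, and hence on $Q$.

For large $n$, each point of $V$ of size $n$ is within bounded distance of a point of $Q$ of size $n$: subtract its base and rescale. The converse also holds. Given a point of size $n$ in one of the cones, scale it down so that its size drops by the size of the corresponding base. Round its coefficients down and add the base. The result is the count vector of a graph with between $n-O(1)$ and $n$ vertices, which we complete with isolated vertices.

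By Lemma 2.2, the least margin at size $n$ is therefore $\Theta(F(n))$, where

$$F(y)=\inf\{s(x):x\in Q\text{ has size }y\}.$$

This function is definable in the ordered field of reals, and $1\le F(y)\le Ky$ for $y\ge1$. Thus $F(y)=\Theta(y^\beta)$ for a rational $\beta\in[0,1]$. Corollary 2.1 gives $C(n)=\Theta(n^{1-\beta})$. □

## 4. Queries of prescribed cost

By Corollary 2.1, we can prescribe the cost of a unary local query by prescribing its least possible number of answers. We do this first for labeled structures called boards, and then for graphs.

A *schedule* is a function $a:\mathbb N\to\mathbb N$ such that $a(0)=0$, each difference $a(\ell)-a(\ell-1)$ is 0 or 1, and $a(\ell)$ is computable in time polynomial in $\ell$. Our target cost is $2^{a(\lfloor\log n\rfloor)}$.

The idea is as follows. Each of $m$ roots starts a computation that is required to run forever. At the $\ell$th stage, two computations with the same history may merge. If $a(\ell)=a(\ell-1)$, each history must also split into two different ones. The number of computations can therefore halve only when $a$ increases. After $\log m$ stages no identical pairs remain, and the $m/2^{a(\log m)}$ survivors must each end in a violation. The pattern of merging and splitting is that of butterfly networks and Diestel–Leader graphs [9]. We must show that no other arrangement of violations does substantially better.

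### 4.1. Boards

Take a deterministic Turing machine with a single one-way infinite tape, initially blank, that computes $a(1),a(2),\dots$ in turn. After computing $a(\ell)$, it returns to the leftmost cell and spends one step in a *signal* state. This state is a *split* state exactly when $a(\ell)=a(\ell-1)$. We choose the machine so that the $\ell$th signal occurs at a time polynomial in $\ell$.

Let $\ell_t$ be the number of signals at times strictly less than $t$. Of these, $\ell_t-a(\ell_t)$ are splits. We assume

$$\sum_{t\ge0}(t+1)\,2^{-a(\ell_t)}<\infty. \tag{4}$$

Since $\ell_t$ is eventually at least a fixed positive power of $t$, condition (4) holds whenever $a(\ell)/\log\ell\to\infty$.

For each binary string $w$ of length $t$, define a word $W(w)$ of length $t+1$ with two tracks. The first track holds the first $t+1$ tape cells at time $t$, with the state written in the scanned cell. It depends only on $t$. The second track holds bits, and is the single bit 0 at time 0. In passing from $W(w)$ to $W(wb)$, it shifts one place to the right. Its new first bit is $b$ if the machine was in a split state, and 0 otherwise.

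Let $\Gamma$ be the finite alphabet of these words, and let $\gamma_0$ be the one-letter word at time 0. A *merge letter* is a letter containing a signal state. The words have three properties.

**(W1)** There is a function $\theta$ with the following property. If $W(w)=\lambda_0\cdots\lambda_t$, then letter $i$ of $W(wb)$ is $\theta(\lambda_{i-1},\lambda_i,\lambda_{i+1})$ for $0\le i\le t+1$. Here $\lambda_{-1}=b$ and $\lambda_{t+1}=\lambda_{t+2}=\#$, where $0,1,\#\notin\Gamma$.

**(W2)** For $|w|=t$, the first letter of $W(w)$ is a merge letter if and only if $\ell_{t+1}=\ell_t+1$.

**(W3)** Two strings of length $t$ give the same word if and only if they agree in the $\ell_t-a(\ell_t)$ bits read at splits.

A *board* is a finite set labeled by $\Gamma$, with three binary relations. We read them as "$y$ is a right neighbor of $x$", "$y$ is a 0-child of $x$" and "$y$ is a 1-child of $x$". The converse notions are *left neighbor* and *parent*. An element is *first* if it has no left neighbor. A *root* is an element labeled $\gamma_0$ with no left or right neighbor.

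An element $x$ is a *defect* unless it obeys all of the following rules.

1. It has at most one left neighbor, at most one right neighbor, and at most one $b$-child for each $b$.
2. If $x$ is first, it has a 0-child and a 1-child, which may coincide. Each of them is first. Each has at most two parents if the label of $x$ is a merge letter, and only one parent otherwise.
3. If $y$ is a $b$-child of $x$, its label is $\theta(\lambda^-,\lambda,\lambda^+)$. Here $\lambda$ is the label of $x$, $\lambda^-$ is the label of the left neighbor of $x$ (or $b$ if there is none), and $\lambda^+$ is the label of the right neighbor of $x$ (or $\#$ if there is none).
4. If $y$ is a $b$-child of $x$, it has exactly one right neighbor $y'$. If $x$ has a right neighbor, then $y'$ is a $b$-child of that neighbor. Otherwise $y'$ has label $\theta(\lambda,\#,\#)$ and no right neighbor.

A *row* is a sequence $x_0,\dots,x_t$ in which $x_0$ is first, $x_{i+1}$ is the only right neighbor of $x_i$ for $i<t$, and $x_t$ has no right neighbor. Its elements are distinct, and it is determined by $x_0$. A row is *clean* if it contains no defect.

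Suppose a clean row spells $W(w)$. By rule 2, its first element has a $b$-child that is first. By rules 1, 3 and 4 and induction along the row, this child begins a row that spells $W(wb)$. We call that row the $b$-child of the clean row. It need not be clean.

**Lemma 4.1.** *Let a board have $m\ge1$ roots and Gaifman degree at most $\Delta$, where $\Delta\geq1$. Then it has at least*

$$\frac{m}{\Delta\,2^{a(\lceil\log m\rceil)}}$$

*defects.*

**Proof.** Let $\omega=\omega_1\omega_2\cdots$ be a sequence of independent fair bits. Start a walk on rows at every root, using the same $\omega$ for all the walks. A walk that is at a clean row at time $t$ moves to its $\omega_{t+1}$-child. A walk stops when it reaches a row that is not clean. At time $t$ its row spells $W(\omega_1\cdots\omega_t)$ and has $t+1$ elements, so every walk stops.

Define the *weight* of a row to be the expected number of walks that visit it. Each walk visits exactly one row that is not clean, so the weights of these rows sum to $m$.

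Fix $\omega$. We claim that a row with $t+1$ elements is visited by at most $2^{\ell_t}$ walks. This is clear for $t=0$. For the induction step, the walks entering a row at time $t+1$ come from clean rows whose first elements are parents of its first element. By rule 2 and (W2), there are at most $2^{\ell_{t+1}-\ell_t}$ such rows. The claim follows.

A row with $t+1$ elements can be visited only if it spells $W(\omega_1\cdots\omega_t)$. By (W3), this has probability at most $2^{a(\ell)-\ell}$, where $\ell=\ell_t$. Put $h=\lceil\log m\rceil$. There are at most $2^h$ walks, so the weight of the row is at most

$$2^{\min(\ell,h)}\,2^{a(\ell)-\ell}\le2^{a(h)}.$$

For $\ell\le h$ this inequality holds because $a$ is nondecreasing. For $\ell>h$ it holds because $a(\ell)-a(h)\le\ell-h$. Thus at least $m/2^{a(h)}$ rows are not clean.

Charge each of these rows to its leftmost defect $x_i$. If $x_i$ is first, it determines the row. Otherwise there are at most $\Delta$ choices for $x_{i-1}$. The elements $x_{i-1},\dots,x_0$ obey rule 1, so this choice determines $x_0$ and hence the row. Each defect is therefore charged at most $\Delta$ times. □

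**Lemma 4.2.** *Assume* (4). *There is an integer $K_1$ such that, for every $h\ge0$, some board $\mathfrak B_h$ has $2^h$ roots, at most $K_12^h$ elements, and exactly $2^{h-a(h)}$ defects. Each element occurs in at most eight pairs of the three relations in total.*

**Proof.** Let $T$ be the first time with $\ell_T=h$. For each $t\le T$ and each distinct word $W=W(w)$ with $|w|=t$, create disjoint rows

$$(W,j),\qquad 0\le j<2^{h-\ell_t},$$

all spelling $W$. For $t<T$, the $b$-child of $(W(w),j)$ is to be $(W(wb),j')$, where $j'=\lfloor j/2\rfloor$ if $\ell_{t+1}>\ell_t$, and $j'=j$ otherwise. This is well defined by (W1). For $0\le i\le t$, make element $i$ of the child row the $b$-child of element $i$ of the parent row.

Rule 1 holds by construction, and rules 3 and 4 follow from (W1). By (W3), $W(wb)$ determines $W(w)$. So a row has two parent rows just after a signal, and one at every other positive time. Rule 2 therefore fails exactly at the first elements of the rows at time $T$, which have no children.

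At time $t$ there are

$$2^{\ell_t-a(\ell_t)}\,2^{h-\ell_t}=2^{h-a(\ell_t)}$$

rows, each with $t+1$ elements. This gives the numbers of roots and defects, and (4) gives the size bound. An element occurs in at most two neighbor pairs, two pairs as a parent, and four pairs as a child. □

### 4.2. Graphs of degree three

Lemma 4.1 says nothing about a large board with few roots. Our query will therefore also report every vertex that is far from all roots.

**Theorem 4.1.** *Let $d\ge3$, and let $a$ be a schedule with a machine satisfying* (4). *On the class of graphs of degree at most $d$, there is a local formula $\psi(x)$ such that*

$$\mu(n)=\Theta\big(n\,2^{-a(\lfloor\log n\rfloor)}\big)\qquad\text{and}\qquad C(n)=\Theta\big(2^{a(\lfloor\log n\rfloor)}\big).$$

*Algorithm 1 attains this cost as its worst-case average running time.*

**Proof.** Identify $\Gamma$ with $\{1,\dots,|\Gamma|\}$, and number the three relations of a board 1, 2, 3. Put $D=K_1+10$ and $L=D+|\Gamma|$. A *cell* of a graph is a cycle whose length lies between $D+1$ and $L$.

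Every graph $G$ defines a board as follows. The elements are the cells, and a cell of length $D+i$ has label $i$. A pair of cells $(x,y)$ is in relation $j$ if there is a path $v_0,\dots,v_{L+j}$ from a vertex of $x$ to a vertex of $y$ such that no inner vertex lies on a cell and $v_1$ is adjacent to a vertex of degree one.

Cells may overlap. However, if $G$ has degree at most $d$, each vertex lies on a bounded number of cells, and the degree of the board is bounded by a constant.

For a constant $\Lambda$ chosen below, let $\psi(v)$ say:

> $v$ lies on a cell that is a defect, or $v$ is at distance more than $\Lambda$ from every cell that is a root.

This depends only on a ball of bounded radius around $v$, so it is expressed by a local formula.

*Upper bound on $\mu$.* Add to $\mathfrak B_h$ a fourth relation that joins each nonroot element to one root, using each root at most $K_1$ times. Replace each element with label $i$ by a cycle of length $D+i$. Replace each pair $(x,y)$ in relation $j\in\{1,2,3,4\}$ by a path of length $L+j$ from the cycle of $x$ to the cycle of $y$. The inner vertices of the path are new, and the first of them receives a new leaf.

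By the choice of $D$, the paths can be given distinct endpoints while leaving a vertex of every cycle unused. The resulting graph has degree at most three. It has at most $K_22^h$ vertices, for some integer $K_2$ independent of $h$.

Given $n\ge K_2$, take the largest $h$ with $K_22^h\le n$. At an unused vertex of each of the $2^h$ root cycles, attach a path of at most $2K_2$ new vertices, so that the total is exactly $n$. Call this graph $G_n$.

Any cycle of $G_n$ other than those representing elements contains an entire connecting path, and so is longer than $L$. The cells are thus exactly the intended ones. The length of a connecting path identifies its relation, and the leaf identifies its direction. Hence the board defined by $G_n$ is $\mathfrak B_h$.

Every vertex of $G_n$ is within distance $\Lambda=2K_2+3L+10$ of a root. With this choice of $\Lambda$, the only answers lie on defects, and Lemma 4.2 gives

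$$|R(G_n)|\le L\,2^{h-a(h)}.$$

Since $h=\log n-O(1)$ and $a$ changes by at most one at each step, this is the required upper bound.

*Lower bound on $\mu$.* Let $G$ be any graph with $n$ vertices and degree at most $d$. If at least half the vertices are at distance more than $\Lambda$ from every root, then $|R(G)|\ge n/2$.

Otherwise the number $m$ of roots is $\Omega(n)$, because only boundedly many vertices are within distance $\Lambda$ of each root. Also $m=O(n)$. By Lemma 4.1, the board has $\Omega(n\,2^{-a(\lfloor\log n\rfloor)})$ defects. Each vertex lies on boundedly many cells, so $|R(G)|$ has at least this order.

Finally, $2^{a(\lfloor\log n\rfloor)}\le n$. The statements about cost and time now follow from Corollary 2.1 and Theorem 2.1. □

**Corollary 4.1.** *Let $d\ge3$. On graphs of degree at most $d$, some unary local query has cost $\Theta(f(n))$ in each of the following cases.*

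(i) *$f$ is a nondecreasing function from positive integers to positive integers, $f(2n)\le2f(n)$, $f(n)$ is computable in time polynomial in $\log n$, and $\log f(n)/\log\log n\to\infty$.*

(ii) *$f(n)=(\log n)^c$ for a rational $c>2$.*

**Proof.** For (i), take $a(\ell)=\lfloor\log f(2^\ell)\rfloor-\lfloor\log f(1)\rfloor$. This is a schedule, $a(\ell)/\log\ell\to\infty$, and $2^{a(\lfloor\log n\rfloor)}=\Theta(f(n))$.

For (ii), let $a$ increase at $\ell$ exactly when $2^{a(\ell-1)}<\ell^c$. Since $\ell^c/(\ell-1)^c\to1$, we have $2^{a(\ell)}=\Theta(\ell^c)$. A machine that keeps $\ell$ and $a(\ell)$ in binary needs only $(\log\ell)^{O(1)}$ steps between signals. Thus $\ell_t=t^{1-o(1)}$, and the terms of (4) are $t^{1-c+o(1)}$. The series converges. □

### 4.3. The set of exponents

A real number is *limit computable* if it is the limit of a computable sequence of rationals. No bound on the rate of convergence is required. An example is $\sum_i 2^{-i}$, summed over the indices $i\ge1$ of halting Turing machines.

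**Theorem 4.2.** *Let $d\ge3$. For graphs of degree at most $d$, the following conditions on a real number $\alpha$ are equivalent.*

(a) *$\alpha$ is the exponent of a first-order query.*

(b) *$\alpha$ is the exponent of a local query with one free variable.*

(c) *$\alpha\in[0,1]$ and $\alpha$ is limit computable.*

**Proof.** Clearly (b) implies (a).

Assume (a), with $r$ free variables. Since $1\le C(n)\le n+1$, we have $\alpha\in[0,1]$. An estimator need never repeat a probe. Its outputs may also be restricted to

$$\{(1-\varepsilon)j: j=0,1,\dots,n^r\},$$

because rounding a correct output down to this set leaves it correct. For each $n$, an estimator is then a probability distribution on a finite, computable set of decision trees. Its success probability and cost on each graph are linear in this distribution. Hence $C(n)$ is the value of a linear program with rational coefficients that can be constructed from $n$. Computing $\log C(n)/\log n$ to within $1/n$ gives a sequence of rationals tending to $\alpha$. This proves (c).

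Assume (c), and fix a program that lists rationals in $[0,1]$ converging to $\alpha$. Let $\beta_\ell$ be the last one listed within $\ell$ steps, or 0 if there is none. Then $\beta_\ell\to\alpha$, and $\beta_\ell$ is computable in time polynomial in $\ell$. Define a schedule by letting $a$ increase at $\ell$ exactly when

$$a(\ell-1)<\max(\beta_\ell\,\ell,\sqrt\ell\,).$$

By induction $a(\ell)\ge\sqrt\ell$, so (4) holds.

Given $\delta>0$, choose $\ell_0$ such that this maximum lies between $(\alpha-\delta)\ell$ and $(\alpha+\delta)\ell$ for all $\ell\ge\ell_0$. We claim that, for these $\ell$,

$$(\alpha-\delta)\ell-\ell_0\le a(\ell)\le(\alpha+\delta)\ell+\ell_0+1.$$

Both bounds hold at $\ell_0$. If $a$ increases at $\ell>\ell_0$, the upper bound follows from the defining test, and the lower bound from induction and $\alpha\le1$. If $a$ does not increase, the lower bound follows from the test, and the upper bound from induction. Thus $a(\ell)/\ell\to\alpha$, and Theorem 4.1 gives (b). □

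## 5. Future work

Our construction does not reach unbounded costs of order $(\log n)^2$ or less, because condition (4) must pay for storing whole histories. We do not know whether a first-order query can have cost $\Theta(\log n)$ or $\Theta(\log\log n)$.

Theorems 3.1 and 4.2 leave open the classes between bounded tree-width and all graphs of bounded degree. Planar graphs are a natural case, since joining a row to several parents and children does not preserve planarity.

Theorem 2.1 treats the accuracy and confidence as constants, and it applies only to local formulas. It would be useful to know the optimal dependence on $\varepsilon$ for each structure. It would also be useful to have a corresponding result for formulas that contain the background sentences of [14].
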